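# Exact Strong Converse Exponent for Classical and Entanglement-Assisted Quantum Channels With Full State Information at the Sender and Partial State Information at the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless state dependent channels whose sender has the state noncausally and whose receiver gets a rate-limited, message-independent description of it. We treat finite classical channels, and finite-dimensional quantum channels with quantum state information and unlimited entanglement assistance. In both settings we determine the exponent of the optimal correct probability of decoding, at all rates, by a single-letter formula. The exponent is positive at every rate above the capacity. In the classical setting this settles a problem left open by Oohama. In the quantum setting we also determine the capacity, and the case of no description gives the exponential strong converse for Dupuis's quantum Gel'fand–Pinsker channel. The quantum formulas, like Dupuis's capacity formula, have no dimension bound on the auxiliary systems.

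## I. Introduction

Gel'fand and Pinsker [1] found the capacity of a channel whose random state is known in advance to the sender (the GPC). Heegard and El Gamal [2] allowed the receiver a rate-limited description of the state. Steinberg [3] found the capacity of this extended model (the SDC) when the sender knows the full state.

The strong converse for the GPC is due to Tyagi and Narayan [4]. Oohama [5] showed that the correct probability decays exponentially above the capacity, and bounded the exponent from below. He had first addressed the SDC [6]. In [5] he reports a gap in that proof, and repairs it only when the receiver has no state information.

Dupuis [7] posed the quantum version of the GPC, in which the sender holds a system entangled with the channel state. He found its entanglement-assisted capacity and proved a weak converse. We know of no strong converse for this model. Entanglement can matter even when a channel with state is classical, as Yao and Jafar [8] showed for causal state information.

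In this paper we find the exact exponent for the SDC, both in the classical setting and in an entanglement-assisted quantum setting that contains Dupuis's model. Without a state, the exponent is due to Arimoto [9] and Dueck and Körner [10], and with entanglement assistance to Gupta and Wilde [11] and Li and Yao [12]. For other classical problems with auxiliary variables, change of measure has given strong converses [13] and exact exponents [14]. The exponent of the quantum wiretap channel was recently expressed by a regularized formula [15].

Our proof has three parts.

1. Oohama uses an information spectrum form of the Csiszár sum identity [16]. We replace it by a telescoping product of operator norms, which needs no joint law of states and outputs. The norms are Pisier's [17]. Their use for quantum channels goes back to [18] and [11].
2. We optimize the resulting bound over invertible operators on the state and output spaces. The stationarity conditions, which are of Kempf–Ness type [19], supply the data for a code.
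3. We prove a one-shot coding lemma whose loss is multiplicative and independent of all dimensions. It uses the position-based coding of Anshu, Jain and Warsi [20], and plays the role of the classical Poisson matching lemma [21]. The sender scans the positions forward and the receiver scans them backward, so their failed tests never touch a common position. Multiplicative rounding for other quantum tasks appears in [22] and [23].

## II. Coding Problem for State Dependent Channels

All systems are finite-dimensional and logarithms are natural. We write $X_K$ for the partial trace of $X$ onto $K$, and we omit identity factors. Powers are taken on supports. The symbols $\|\cdot\|_p$, $\|\cdot\|$, $\pi_K$ and $e_{\min}$ denote the Schatten norm, the operator norm, the maximally mixed state and the least eigenvalue. For positive operators and $p\ge1$ we use the standard inequalities
$$X_{KK'}\le |K'|\,X_K,\qquad \Big\|\bigoplus_i X_i\Big\|_p\le\Big\|\sum_iX_i\Big\|_p. \tag{1}$$

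The channel is a completely positive trace-preserving map $\mathcal N$ from an input $A$ and a state system $S$ to an output $B$. The system $S$ is in the state $\psi$. Restricting $S$ and $B$ to supports, we assume $\psi>0$ and $\sigma_0:=\mathcal N(\pi_A\otimes\psi)>0$. We write $\psi^n$ and $\mathcal N^n$ for tensor powers.

The sender holds a purification of $\psi^n$. She shares an arbitrary entangled state with the receiver, whose share $E$ has marginal $\omega$. Communication proceeds as follows.

1. Before learning the message, the sender measures her systems. The outcome $j\in\{1,\dots,J\}$ goes noiselessly to the receiver.
2. Given a uniform message $m\in\{1,\dots,M\}$, she prepares $A^n$ from $j$, $m$ and her post-measurement systems.
3. The receiver measures $EB^n$, using $j$.

Let $\zeta^j$ and $X^{j,m}$ be the unnormalized states of $ES^n$ and $EA^nS^n$ after the first and second steps. Let $\Lambda^{j,m}$ be the decoding operators. These positive operators satisfy
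$$\sum_j\zeta^j\le\omega\otimes\psi^n,\qquad X^{j,m}_{ES^n}\le\zeta^j,\qquad\sum_m\Lambda^{j,m}\le1 \tag{2}$$
with equality, and the correct probability of decoding is
$$\mathrm P_{\rm c}=\frac1M\sum_{j,m}\operatorname{Tr}\big[\Lambda^{j,m}\mathcal N^n(X^{j,m})\big].$$

Conversely, positive operators satisfying (2) can be increased until equality holds. They are then realized by a protocol, because the sender holds a purification of $\omega\otimes\psi^n$ and purifications differ by isometries. We call such a family an $(n,M,J)$ code. The supremum of $\mathrm P_{\rm c}$ over these codes is $\mathrm P^*_{\rm c}(n,M,J)$.

This is the **quantum setting**. In the **classical setting**, every operator in this paper is required to be diagonal in fixed product bases, including the operators over which we optimize. Then $\psi$ is a distribution $p_S$, $\mathcal N$ is a stochastic matrix $W$, and $E$ is shared randomness. Randomness can be fixed without lowering $\mathrm P_{\rm c}$, so this is the SDC of [3]. All our constructions preserve diagonality, so each proof covers both settings.

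For $R,R_d\ge0$, put $M_n=\lceil e^{nR}\rceil$ and $J_n=\lfloor e^{nR_d}\rfloor$. The capacity at description rate $R_d$ is the supremum of the $R$ with $\mathrm P^*_{\rm c}(n,M_n,J_n)\to1$.

Let $U,V$ be auxiliary systems. For a state $\rho$ on $UVAS$, write $\rho_{UVB}=\mathcal N(\rho)$ and define
$$u(\rho)=H(U|VS)-H(U|VB)=I(U;B|V)-I(U;S|V),$$
$$v(\rho)=H(V|B)-H(V|S)=I(V;S)-I(V;B),$$
$$C(R_d)=\sup\{u(\rho):\rho_S=\psi,\ v(\rho)\le R_d\}.$$
The following results are known. Our proofs do not use them.

**Theorem 1 (Steinberg [3]).** In the classical setting the capacity is $C(R_d)$.

**Theorem 2 (Dupuis [7]).** In the quantum setting with $R_d=0$, the capacity is $\sup_{\rho_S=\psi}[I(U;B)-I(U;S)]$.

**Theorem 3 (Oohama [5]).** In the classical setting with $R_d=0$, the correct probability decays exponentially at every rate above the capacity.

The quantity we study is
$$G(R,R_d)=\lim_{n\to\infty}-\frac1n\log\mathrm P^*_{\rm c}(n,M_n,J_n).$$
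The existence of this limit is part of our result.

## III. Main Results

Let $\mathcal T=\{(\lambda,\theta):0<\theta\le\lambda<1\}$, and put $\gamma=\lambda-\theta$. For $Y\ge0$ on $UK$, define
$$\langle Y\rangle=\inf_\varphi\big\|\varphi^{-\gamma/2}Y\varphi^{-\gamma/2}\big\|_{1/(1-\lambda)},$$
where $\varphi$ ranges over full-rank states on $K$. Here $K$ always stands for all the systems other than $U$. For a state $\mu$ on $UK$, set
$$\mathsf Y(\mu)=\mu_K^{\gamma/2}\mu^{1-\lambda}\mu_K^{\gamma/2},\qquad \mathsf Y^*(\mu)=\mu_K^{-\gamma/2}\mu^{\lambda}\mu_K^{-\gamma/2}.$$
Note that $\operatorname{Tr}[\mathsf Y^*(\mu)\mathsf Y(\mu)]=1$.

We define two single-letter functions. The first is
$$\Omega(\lambda,\theta)=\log\sup\operatorname{Tr}\big[\nu_B^{-\theta/2}\,\mathsf Y^*(\nu)\,\nu_B^{-\theta/2}\,\mathcal N(X)\big]. \tag{3}$$
The supremum is over $U,V$, states $\mu$ on $UVS$ and $\nu$ on $UVB$ with $\mu_S,\nu_B>0$, and $X\ge0$ on $UVAS$ such that
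$$X_{UVS}=\psi^{1/2}\mu_S^{-(1-\theta)/2}\,\mathsf Y(\mu)\,\mu_S^{-(1-\theta)/2}\psi^{1/2}. \tag{4}$$

For the second, let $g$ and $h$ be invertible operators on $S$ and $B$, and let $X\ge0$ be nonzero. Set
$$\Phi(g,h,X)=\log\frac{\langle h\mathcal N(X)h^\dagger\rangle}{\langle gX_{UVS}g^\dagger\rangle}+\log\|g\psi g^\dagger\|_{1/(1-\theta)}+\log\|(hh^\dagger)^{-1}\|_{1/\theta},$$
$$\overline\Omega(\lambda,\theta)=\inf_{g,h}\ \sup_{U,V,X}\Phi(g,h,X).$$
Finally, let $C^{(\lambda,\theta)}=\sup_{\rho_S=\psi}[\lambda u(\rho)-\theta v(\rho)]$.

**Property 1.**

a) Let $k$ act on $K$, and let $Y\ge0$ and $L$ act on $UK$. If $\mu$ is a state and $\mu_K\le c\varphi$ for some $c>0$ and $\varphi\ge0$, then
$$\langle kYk^\dagger\rangle\le\|kk^\dagger\|_{1/\gamma}\|Y\|_{1/(1-\lambda)},\qquad \langle LL^\dagger\rangle\ge c^{-\gamma}\big|\operatorname{Tr}\mu^{(1+\lambda)/2}\varphi^{-\gamma/2}L\big|^2 .$$

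b) We have $\langle\mathsf Y(\mu)\rangle=1$, and every $Y\ge0$ equals $\langle Y\rangle\mathsf Y(\mu)$ for some state $\mu$. The map $\langle\cdot\rangle$ is continuous, and invariant under isometries on $U$ and on $K$. For trivial $U$ it equals $\|\cdot\|_{1/(1-\theta)}$.

c) Fix $(\lambda,\theta)$ and $x\in(0,1)$. Uniformly in the states $\mu,\tau$ and the Hermitian operator $\Xi$ on $K$,
$$\log\langle e^{\Xi/2}\mathsf Y(\mu)e^{\Xi/2}\rangle=\operatorname{Tr}\mu_K\Xi+O(\|\Xi\|^2),$$
$$\log\|e^{\Xi/2}\tau^xe^{\Xi/2}\|_{1/x}=\operatorname{Tr}\tau\Xi+O(\|\Xi\|^2).$$

**Property 2.** There are $c_*,\lambda_0>0$, depending only on $(\mathcal N,\psi)$, such that
$$\overline\Omega(\lambda,\theta)\le C^{(\lambda,\theta)}+c_*\lambda^2\qquad\text{for }0<\theta\le\lambda\le\lambda_0 .$$

These properties are proved in Appendices A and B. The next two theorems hold in both settings, for every $(\mathcal N,\psi)$.

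**Theorem 4.** For all $R,R_d\ge0$, the limit $G(R,R_d)$ exists and
$$G(R,R_d)=\sup_{\mathcal T}\big[\lambda R-\theta R_d-\Omega(\lambda,\theta)\big]=\sup_{\mathcal T}\big[\lambda R-\theta R_d-\overline\Omega(\lambda,\theta)\big].$$
If $R_d=0$, both suprema may be restricted to $\theta=\lambda$.

**Theorem 5.** The capacity is $C(R_d)$. Moreover, for any $(n,M,J)$ code, put $\delta=\frac1n\log M-C(\frac1n\log J)$. Then
$$\mathrm P_{\rm c}\le\exp\{-n(\lambda\delta-c_*\lambda^2)\}\qquad\text{for all }\lambda\in(0,\lambda_0]. \tag{5}$$

Thus $G(R,R_d)>0$ exactly when $R>C(R_d)$, and $G(C(R_d)+\delta,R_d)\ge\delta^2/(4c_*)$ for $0<\delta\le2c_*\lambda_0$. Taking $\lambda=n^{-1/2}$ in (5) shows that, for $n\ge\lambda_0^{-2}$, every code with error probability at most $\varepsilon<1$ satisfies
$$\log M\le nC\big(\tfrac1n\log J\big)+\sqrt n\Big(c_*+\log\frac1{1-\varepsilon}\Big).$$

**Corollary 1 (classical SDC).** In the classical setting, Theorem 4 holds with
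$$\Omega(\lambda,\theta)=\max_q\big[\lambda u(q)-\theta v(q)-D(q_S\|p_S)-D(q_{B|UVAS}\|W|q_{UVAS})\big].$$
The maximum is over all distributions $q$ of $(U,V,A,S,B)$ with $|U|,|V|\le|S|+|B|$, and $u,v$ are evaluated under $q$.

**Corollary 2 (quantum GPC).** For $\alpha>1$, let $D_\alpha(\rho\|\sigma)=\frac\alpha{\alpha-1}\log\|\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\|_\alpha$ be the sandwiched Rényi divergence. Define
$$C_\alpha=\inf_{\sigma,\tau}\Big\{D_\alpha(\psi\|\tau)+\sup_\rho\big[D_\alpha(\rho_{VB}\|\rho_V\otimes\sigma)-D_\alpha(\rho_{VS}\|\rho_V\otimes\tau)\big]\Big\}.$$
Here $\sigma,\tau$ are full-rank states on $B,S$, and $\rho$ is any state on $VAS$. In the quantum setting,
$$G(R,0)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\,(R-C_\alpha),$$
and this is positive exactly when $R$ exceeds the capacity in Theorem 2.

For trivial $S$, Corollary 2 is the result of [11] and [12].

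## IV. Proofs of the Main Results

### A. Upper bound on the correct probability

**Proposition 1.** For $(\lambda,\theta)\in\mathcal T$, every $(n,M,J)$ code satisfies
$$\mathrm P_{\rm c}\le M^{-\lambda}J^\theta e^{n\overline\Omega(\lambda,\theta)}.$$

*Proof.* We may assume equality in (2) and $\omega>0$. Fix $g,h$, and let $\kappa$ be the supremum of $\langle h\mathcal N(X)h^\dagger\rangle/\langle gX_{UVS}g^\dagger\rangle$ over $U,V,X$. We may assume $\kappa<\infty$.

Let $U$ carry $m$ and let $V$ carry $(j,E)$. Consider the operator $\bigoplus_{m,j}\omega^{-\theta/2}X^{j,m}\omega^{-\theta/2}$. Apply $h\mathcal N(\cdot)h^\dagger$ to its first $i$ channel uses and $g\operatorname{Tr}_A(\cdot)g^\dagger$ to the others. Call the result $Y_i$.

The operators $Y_{i-1}$ and $Y_i$ differ only in the map applied at use $i$. The definition of $\kappa$, with $VB^{i-1}S_{i+1}^n$ in place of $V$, gives $\langle Y_i\rangle\le\kappa\langle Y_{i-1}\rangle$. Hence
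$$\langle Y_n\rangle\le\kappa^n\langle Y_0\rangle. \tag{6}$$

We have $Y_0=1_U\otimes\bigoplus_jZ^j$, where $Z^j\ge0$ and $\sum_jZ^j=\omega^{1-\theta}\otimes(g\psi g^\dagger)^{\otimes n}$. For any state $\varphi$ we have $\mathsf Y(\pi_U\otimes\varphi)=M^{\lambda-1}\varphi^{1-\theta}$. Therefore Property 1 b) and (1) give
$$\langle Y_0\rangle=M^{1-\lambda}\Big\|\bigoplus_jZ^j\Big\|_{1/(1-\theta)}\le M^{1-\lambda}\|g\psi g^\dagger\|^n_{1/(1-\theta)}. \tag{7}$$

Put $b=\bigoplus_j\omega^{\theta/2}\otimes((h^\dagger)^{-1})^{\otimes n}$ and $\Lambda^m=\bigoplus_j\Lambda^{j,m}$. For a full-rank state $\varphi$ on $VB^n$, let $y=\|\varphi^{-\gamma/2}Y_n\varphi^{-\gamma/2}\|_{1/(1-\lambda)}$. Then
$$\begin{aligned}M\mathrm P_{\rm c}&=\operatorname{Tr}\Big[\Big(\bigoplus_mb\Lambda^mb^\dagger\Big)Y_n\Big]\overset{(a)}\le y\Big\|\bigoplus_m\varphi^{\gamma/2}b\Lambda^mb^\dagger\varphi^{\gamma/2}\Big\|_{1/\lambda}\\&\overset{(b)}\le y\|\varphi^{\gamma/2}bb^\dagger\varphi^{\gamma/2}\|_{1/\lambda}\overset{(c)}\le y\|bb^\dagger\|_{1/\theta}=yJ^\theta\|(hh^\dagger)^{-1}\|_{1/\theta}^n.\end{aligned}$$
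Steps (a) and (c) are Hölder's inequality, and (b) uses (1) and (2). Take the infimum over $\varphi$, insert (6) and (7), and take the infimum over $g,h$. ∎

### B. A one-shot coding lemma

For $x>0$, define the nonincreasing function
$$f(x)=\sup_{0<\varepsilon\le1,\ z>0}(1-\varepsilon/2)(1-e^{-z})e^{-zx/\varepsilon}.$$
It satisfies
$$\lim_{x\to0}f(x)=1,\qquad f(x)\ge\frac1{4e(1+x)}. \tag{8}$$
For the second claim, take $\varepsilon=1$ and $z=1/(1+x)$.

**Lemma 1.** Let $P,Q\ge0$ act on $UK,UK'$, and let $P_0,Q_0>0$ act on $K,K'$. Suppose that, for some $a,c>0$,
$$P\le aP_0,\qquad P_K\le P_0,\qquad Q\le Q_0,\qquad Q_{K'}\le cQ_0 .$$
For any $M,J\ge1$ and $\eta\in(0,1)$ there are a system $E$ and completely positive maps $\mathcal A^{j,m}:UK\to EK$ and $\mathcal B^{j,m}:UK'\to EK'$ with two properties. First, for each $m$ and each $j$ respectively,
$$\sum_j\mathcal A^{j,m}(P)\le\pi_E\otimes P_0,\qquad\sum_m\mathcal B^{j,m}(Q)\le Q_0. \tag{9}$$
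Second, for each $m$,
$$\sum_j\operatorname{Tr}\big[\mathcal B^{j,m}(\Gamma)\,\mathcal M(\mathcal A^{j,m}(X))\big]\ge(1-\eta)f(Mac/J)\operatorname{Tr}[\Gamma\mathcal M(X)]. \tag{10}$$
This holds for all further systems $O,O'$, all $X\ge0$ on $UKO$, all $\Gamma\ge0$ on $UK'O'$, and all completely positive $\mathcal M:KO\to K'O'$.

*Proof.* Enlarge $U$ to dimension $d$ by adding a subspace of dimension at least $\max(1/a,c)$. Let $\pi'$ be the maximally mixed state on the added subspace. Set
$$\hat P=a^{-1}P_0^{-1/2}\big[P+\pi'\otimes(P_0-P_K)\big]P_0^{-1/2},$$
$$\hat Q=Q_0^{-1/2}\big[Q+\pi'\otimes(cQ_0-Q_{K'})\big]Q_0^{-1/2}.$$
Both operators lie between $0$ and $1$. Their partial traces over $U$ are the scalars $1/a$ and $c$.

Let $E$ consist of $JMl$ copies of $U$, which we call positions. Order them arbitrarily, and give each label $(j,m)$ to $l$ of them. A subscript $i$ means that the factor $U$ is placed at position $i$.

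Let position $i$ have label $(j,m)$. Let $i_1<\dots<i_k$ be the *earlier* positions with the same $m$. Let $i'_1>\dots>i'_{k'}$ be the *later* positions with the same $j$. For $\varepsilon\in(0,1]$, put
$$T_i=P_0^{1/2}(1-\varepsilon\hat P_{i_1})\cdots(1-\varepsilon\hat P_{i_k})P_0^{-1/2},$$
$$T_i'=Q_0^{1/2}(1-\hat Q_{i'_1})\cdots(1-\hat Q_{i'_{k'}})Q_0^{-1/2}.$$
Summing over the positions with label $(j,m)$, define
$$\mathcal A^{j,m}(X)=\frac{\varepsilon(2-\varepsilon)}{ad}\sum_iT_i(X_i\otimes\pi)T_i^\dagger,\qquad\mathcal B^{j,m}(\Gamma)=\sum_iT_i'\Gamma_iT_i'^\dagger,$$
where $\pi$ is maximally mixed on all the other positions.

We have $\varepsilon(2-\varepsilon)\hat P\le1-(1-\varepsilon\hat P)^2$ and $P\le aP_0^{1/2}\hat PP_0^{1/2}$. With these bounds the first sum in (9) telescopes along increasing positions, which proves the first inequality. The second sum telescopes along decreasing positions, by $\hat Q\le1-(1-\hat Q)^2$ and $Q\le Q_0^{1/2}\hat QQ_0^{1/2}$.

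In (10), discard the nonnegative terms in which $\mathcal A$ and $\mathcal B$ use different positions. Consider the term of position $i$. Let $\mathbb E$ be the normalized partial trace over the positions before $i$. Its argument $T_i$ has factors on distinct positions, so $\mathbb E[T_i]=(1-\varepsilon/(ad))^k$. Positivity of $\mathbb E[(T_i-\mathbb ET_i)X_i(T_i-\mathbb ET_i)^\dagger]$ gives
$$\mathbb E[T_iX_iT_i^\dagger]\ge(1-\varepsilon/(ad))^{2k}X_i .$$
We may insert this bound, because $T_i'\Gamma_iT_i'^\dagger$ acts trivially before $i$.

After $i$, the operator $T_i(X_i\otimes\pi)T_i^\dagger$ is maximally mixed. The same argument therefore replaces $T_i'\Gamma_iT_i'^\dagger$ by $(1-c/d)^{2k'}\Gamma_i$.

For fixed $m$, the number $k$ takes each value in $\{0,\dots,Jl-1\}$ once, and $k'\le Ml$. So the left side of (10) is at least $\operatorname{Tr}[\Gamma\mathcal M(X)]$ times
$$\frac{\varepsilon(2-\varepsilon)}{ad}\Big(1-\frac cd\Big)^{2Ml}\sum_{k=0}^{Jl-1}\Big(1-\frac\varepsilon{ad}\Big)^{2k}.$$
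Take $l=\lfloor zad/(2\varepsilon J)\rfloor$ and let $d\to\infty$. This factor tends to $(1-\varepsilon/2)(1-e^{-z})e^{-zMac/(\varepsilon J)}$. Optimizing $\varepsilon$ and $z$ completes the proof. ∎

A **design** of length $n$ consists of positive operators $X$ on $UVA^nS^n$, $Z$ on $VS^n$, $\Gamma$ on $UVB^n$ and $\Delta$ on $VB^n$, together with numbers $a,a',c,c'>0$, such that
$$\begin{gathered}X_{UVS^n}\le aZ,\qquad X_{VS^n}\le Z,\qquad Z\le a'\psi^n,\qquad Z_{S^n}\le\psi^n,\\ \Gamma\le\Delta,\qquad\Gamma_{VB^n}\le c\Delta,\qquad\Delta\le1,\qquad\Delta_{B^n}\le c'.\end{gathered} \tag{11}$$
Its value is $t=\operatorname{Tr}[\Gamma\mathcal N^n(X)]$.

**Proposition 2.** For every design and all $M,J\ge1$,
$$\mathrm P^*_{\rm c}(n,M,J)\ge f(Mac)\,f(a'c'/J)\,t .$$
If $V$ is trivial, $Z=\psi^n$ and $\Delta=1$, then $\mathrm P^*_{\rm c}(n,M,1)\ge f(Mac)\,t$.

*Proof.* For small $\epsilon>0$, the operators $(0,\epsilon\psi^n,0,\epsilon1)$ satisfy (11). Mixing in an arbitrarily small weight of them, we may assume $Z,\Delta>0$.

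Apply Lemma 1 with $(P,P_0,Q,Q_0)=(X_{UVS^n},Z,\Gamma,\Delta)$ and with $1$ in place of $J$. The images $X^m,\Gamma^m$ of $X,\Gamma$ act on an additional system $E_1$ in place of $U$. They satisfy
$$X^m_{E_1VS^n}\le\pi_{E_1}\otimes Z,\qquad\sum_m\Gamma^m\le\Delta,\qquad\operatorname{Tr}[\Gamma^m\mathcal N^n(X^m)]\ge(1-\eta)f(Mac)\,t .$$
Letting $\eta\to0$ proves the last claim.

Apply Lemma 1 again, now to the system $V$. Use $(P,P_0,Q,Q_0)=(Z,\psi^n,\Delta,1)$, the constants $a',c'$, and $1$ in place of $M$. With the resulting maps, set
$$\zeta^j=\pi_{E_1}\otimes\mathcal A^j(Z),\qquad X^{j,m}=\mathcal A^j(X^m),\qquad\Lambda^{j,m}=\mathcal B^j(\Gamma^m).$$
Complete positivity and (9) give (2). By (10), $\mathrm P_{\rm c}\ge(1-\eta)^2f(Mac)f(a'c'/J)\,t$. ∎

### C. Construction of designs

To a design with $t>0$ we attach the triple
$$(w,u,v)=\tfrac1n\big(-\log t,\ -\log ac,\ \log a'c'\big).$$
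Let $\mathcal D$ be the convex hull of all such triples, and set
$$\Omega^*(\lambda,\theta)=\sup_{\mathcal D}(\lambda u-\theta v-w).$$

**Proposition 3.** $\Omega\le\Omega^*$ on $\mathcal T$.

*Proof.* Let $\mu,\nu,X$ be admissible in (3), and let $t_0>0$ be the trace there. Put
$$L=\psi^{1/2}\mu_S^{-(1-\theta)/2}\mu_{VS}^{\gamma/2}\mu^{(1-\lambda)/2},\qquad L'=\nu_B^{-\theta/2}\nu_{VB}^{-\gamma/2}\nu^{\lambda/2}.$$
By (4), $X_{UVS}=LL^\dagger$. Conjugating $X$ by the pseudo-inverse of $L$, we can write $X=L\hat XL^\dagger$ with $\hat X\ge0$ and $\hat X_{UVS}\le1$. Thus
$$t_0=\operatorname{Tr}[L'L'^\dagger\mathcal N(L\hat XL^\dagger)].$$
The square root of this expression is a seminorm in $L$ and a seminorm in $L'$.

Take $n$-th tensor powers, and expand the six operators $\mu_S^{\otimes n},\mu_{VS}^{\otimes n},\mu^{\otimes n},\nu_B^{\otimes n},\nu_{VB}^{\otimes n},\nu^{\otimes n}$ into eigenprojections. There are polynomially many terms. By the triangle inequality, some term has value at least $t_0^n/\mathrm{poly}(n)$. Let its projections be $P_1,P_2,P_3,Q_1,Q_2,Q_3$, with positive eigenvalues $p_1,p_2,p_3,q_1,q_2,q_3$. Define
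$$a=\frac{p_3}{p_2},\qquad a'=\frac{p_2}{p_1},\qquad c=\frac{q_2}{q_3},\qquad c'=\frac{q_1}{q_2}.$$
With $F=(\psi^n)^{1/2}P_1P_2$, define
$$X'=aa'FP_3\hat X^{\otimes n}P_3F^\dagger,\qquad Z=a'FF^\dagger,\qquad\Gamma=Q_1Q_2Q_3Q_2Q_1,\qquad\Delta=Q_1Q_2Q_1 .$$

Since $P_3\le\mu^{\otimes n}/p_3$, we have $P_2(\operatorname{Tr}_UP_3)P_2\le P_2/a$. In the same way,
$$P_1(\operatorname{Tr}_VP_2)P_1\le P_1/a',\qquad Q_2(\operatorname{Tr}_UQ_3)Q_2\le cQ_2,\qquad Q_1(\operatorname{Tr}_VQ_2)Q_1\le c'Q_1 .$$
These give the four inequalities in (11) that trace out $U$ or $V$. The other four hold because projections and $\hat X_{UVS}$ are at most $1$. So $(X',Z,\Gamma,\Delta)$ is a design. Let $t$ be its value.

The scalar factors of the selected term are
$$p_1^{\theta-1}p_2^\gamma p_3^{1-\lambda}=a^{1-\lambda}a'^{1-\theta},\qquad q_1^{-\theta}q_2^{-\gamma}q_3^\lambda=c^{-\lambda}c'^{-\theta}.$$
Hence that term equals $t(ac)^{-\lambda}(a'c')^{-\theta}=e^{n(\lambda u-\theta v-w)}$. Letting $n\to\infty$ gives $\log t_0\le\Omega^*$. ∎

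### D. Comparison of the two single-letter functions

**Proposition 4.** $\overline\Omega\le\Omega$ on $\mathcal T$.

*Proof.* Let $\Phi_d(g,h)$ be the maximum of $\Phi(g,h,X)$ over states $X$ with $|U|=|V|=d$. By Property 1 b), it is continuous in $(g,h)$ and nondecreasing in $d$. It is unchanged when $g$ or $h$ is multiplied on the left by a unitary or a nonzero scalar.

*Existence of a minimizer.* Take $U,V$ trivial. Let $X=\pi_A\otimes|e\rangle\langle e|$, where $e$ is a least eigenvector of $g^\dagger g$. By Hölder's inequality, the two factors involving $h$ have product at least $\operatorname{Tr}\mathcal N(X)=1$. This gives the first bound below. The choice $X=\pi_A\otimes\psi$ gives the second:
$$e^{\Phi_d}\ge e_{\min}(\psi)\|g\|^2\|g^{-1}\|^2,\qquad e^{\Phi_d}\ge e_{\min}(\sigma_0)\|h\|^2\|h^{-1}\|^2. \tag{12}$$
So $\Phi_d$ attains a minimum $\Omega_d$. By polar decomposition, we may take the minimizer to be
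$$g=\tau^{(1-\theta)/2}\psi^{-1/2},\qquad h=\sigma^{-\theta/2},$$
with full-rank states $\tau,\sigma$.

*Stationarity.* Consider the triples of states $(X,\mu,\nu)$ with $gX_{UVS}g^\dagger\propto\mathsf Y(\mu)$ and $h\mathcal N(X)h^\dagger\propto\mathsf Y(\nu)$. By Property 1 b), they form a compact set in which every $X$ occurs. Fix Hermitian $\Xi$ on $S$ and $\Xi'$ on $B$. Property 1 c) gives, uniformly on this set as $x\to0$,
$$\Phi(e^{x\Xi/2}g,e^{x\Xi'/2}h,X)=\Phi(g,h,X)+x\big[\operatorname{Tr}\Xi'(\nu_B-\sigma)-\operatorname{Tr}\Xi(\mu_S-\tau)\big]+O(x^2).$$

We claim that $(\tau,\sigma)$ lies in the convex hull of the pairs $(\mu_S,\nu_B)$ of the maximizing triples. If not, separation gives $\Xi,\Xi'$ for which the bracket is uniformly negative on a neighbourhood of those triples. Outside that neighbourhood, $\Phi(g,h,X)$ is bounded away from $\Omega_d$. A small $x>0$ would then decrease $\Phi_d$, a contradiction.

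Hence there are finitely many maximizing triples $(X^k,\mu^k,\nu^k)$, and weights $r_k>0$ summing to one, such that
$$\sum_kr_k\mu^k_S=\tau,\qquad\sum_kr_k\nu^k_B=\sigma .$$
Rescale $X^k$ so that $gX^k_{UVS}g^\dagger=\mathsf Y(\mu^k)$. Then $h\mathcal N(X^k)h^\dagger=e^{\Omega_d}\mathsf Y(\nu^k)$. Adjoin $k$ to $V$ and set
$$\mu=\bigoplus_kr_k\mu^k,\qquad\nu=\bigoplus_kr_k\nu^k,\qquad X=\bigoplus_kr_k^{1-\theta}X^k .$$
Then $\mathsf Y(\mu)=\bigoplus_kr_k^{1-\theta}\mathsf Y(\mu^k)$ and $\mathsf Y^*(\nu)=\bigoplus_kr_k^\theta\mathsf Y^*(\nu^k)$. Since $\mu_S=\tau$ and $\nu_B=\sigma$, condition (4) holds, and the trace in (3) equals $e^{\Omega_d}$. Thus $\Omega_d\le\Omega$.

*Removal of the dimension bound.* We may assume $\Omega<\infty$. By (12), the minimizers, scaled to norm one, have an invertible limit point $(g,h)$ as $d\to\infty$. Monotonicity and continuity give $\Phi_{d'}(g,h)\le\Omega$ for every $d'$. ∎

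### E. Proofs of the theorems and corollaries

*Proof of Theorem 4.* Tensor products of designs are designs. There is also a trivial design, with $X=\pi_A\otimes\psi$, $Z=\psi$, $\Gamma=\Delta=1$ and all constants $1$. So every point of $\mathcal D$ is a limit of triples of designs of length $n$, as $n\to\infty$ through all integers.

Let $\overline G$ be the limit superior in the definition of $G$. Proposition 2 and (8) give
$$\overline G\le w+[R-u]^++[v-R_d]^+\qquad\text{for }(w,u,v)\in\mathcal D. \tag{13}$$

A design can be *merged*: replace $(U,V,Z,\Delta)$ by $(UV,\text{trivial},\psi^n,1)$, and $(a,a',c,c')$ by $(aa',1,cc',1)$. Thus $\mathcal D$ is closed under $(w,u,v)\mapsto(w,u-v,0)$. If $v>R_d$, convexity then puts $(w,u-v+R_d,R_d)$ in $\mathcal D$. Let $\overline{\mathcal T}$ be the closure of $\mathcal T$. From (13) we obtain
$$\overline G\le\inf_{\mathcal D}\max_{\overline{\mathcal T}}\big[w+\lambda(R-u)+\theta(v-R_d)\big]=\max_{\overline{\mathcal T}}\big[\lambda R-\theta R_d-\Omega^*(\lambda,\theta)\big], \tag{14}$$
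where the equality is the minimax theorem.

The convex function $\Omega^*$ is finite at the three vertices of $\overline{\mathcal T}$:

- At $(0,0)$, this follows from $t\le1$.
- At $(1,0)$, (1) and (11) give $X\le a(|A||S|)^nZ_V$. Also $\mathcal N^n(1)\le(|A||S|)^n$. Hence $t\le ac\,(|A|^2|S|^2|B|)^n$.
- At $(1,1)$, apply the last bound to the merged design.

So $\Omega^*$ is finite on $\overline{\mathcal T}$, and by convexity the maximum in (14) equals the supremum over $\mathcal T$. Propositions 3 and 4 now give
$$\overline G\le\sup_{\mathcal T}[\lambda R-\theta R_d-\Omega]\le\sup_{\mathcal T}[\lambda R-\theta R_d-\overline\Omega].$$
By Proposition 1, the right side is at most the limit inferior in the definition of $G$. All these quantities are therefore equal.

Merging also gives $\Omega^*(\lambda,\theta)\ge\Omega^*(\lambda,\lambda)$. For $R_d=0$ the maximum in (14) is thus attained on the diagonal, and the same argument applies there. ∎

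*Proof of Theorem 5.* We use two operations on states with $\rho_S=\psi$. Merging $V$ into $U$ changes $(u,v)$ to $(u-v,0)$. A mixture whose index is recorded in $V$ has $u$ equal to the average of its components, and $v$ at most the average.

If $v>R_d$, mixing $\rho$ with its merged version shows that $C(R_d)\ge u-v+R_d$. The pairs $(u,v)$ are bounded, so the minimax theorem on their convex hull gives
$$C(R_d)=\sup_\rho\min\{u,\ u-v+R_d\}=\inf_{0<x\le1}\big[xR_d+C^{(1,x)}\big].$$
Apply Proposition 1 and Property 2 with $\theta=x\lambda$, and take the infimum over $x$. This proves (5), and hence the converse.

For the direct part, fix $\rho$ with $\rho_S=\psi$, and fix $\eta>0$. Let $P_1,P_2,P_3,Q_1,Q_2,Q_3$ be the $\eta$-typical projections of the $n$-th powers of $\rho_S,\rho_{VS},\rho_{UVS},\rho_B,\rho_{VB},\rho_{UVB}$. Set
$$X=P_1P_2P_3\rho^{\otimes n}P_3P_2P_1,\qquad Z=P_1P_2\rho_{VS}^{\otimes n}P_2P_1,$$
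$$\Gamma=Q_1Q_2Q_3Q_2Q_1,\qquad\Delta=Q_1Q_2Q_1 .$$
The eigenvalue bounds on typical subspaces give (11) with
$$a=e^{-n(H(U|VS)-2\eta)},\qquad a'=e^{-n(H(V|S)-2\eta)},$$
$$c=e^{n(H(U|VB)+2\eta)},\qquad c'=e^{n(H(V|B)+2\eta)}.$$
The gentle measurement lemma gives $t\to1$. By Proposition 2 and (8), $\mathrm P_{\rm c}^*\to1$ whenever $R<u(\rho)-4\eta$ and $R_d>v(\rho)+4\eta$.

If $R_d>0$, a small admixture of a state with trivial $U,V$ makes the constraint $v\le R_d$ strict. If $R_d=0$, merge first, which does not decrease $u$ because $v\le0$. Then replace $Z,\Delta$ by $\psi^n,1$ and use the last claim of Proposition 2. ∎

*Proof of Corollary 1.* In the classical setting, the trace in (3) is the sum over all letters of
$$p_S\;\mu_{V|S}^{1-\theta}\;\mu_{U|VS}^{1-\lambda}\;P_{A|UVS}\;W\;\nu_{V|B}^{\theta}\;\nu_{U|VB}^{\lambda},$$
where $P_{A|UVS}$ is an arbitrary conditional law. Use the identity $\log\sum F=\max_q\sum q\log(F/q)$. All the powers above are positive, so for fixed $q$ the best $\mu,P,\nu$ have the conditional laws of $q$. This gives the stated expression.

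For the cardinality bounds, apply Carathéodory's theorem to $U$ for each value of $V$, and then to $V$. Each time, preserve the laws of $S$ and $B$ and the value of the objective. ∎

*Proof of Corollary 2.* Put $\theta=\lambda$ and $\alpha=1/(1-\lambda)$. Then $\langle\cdot\rangle=\|\cdot\|_\alpha$, and $U$ can be absorbed into $V$. Up to unitaries and scalars, $g=\tau^{-\lambda/2}$ and $h=\sigma^{-\lambda/2}$. Up to a scalar, every $X$ equals $\rho_V^{-\lambda/2}\rho\,\rho_V^{-\lambda/2}$, where $\rho\propto X_V^{(\alpha-1)/2}XX_V^{(\alpha-1)/2}$ is a state. Hence $\overline\Omega(\lambda,\lambda)=\lambda C_\alpha$.

Merging shows that $C(0)$ is the expression in Theorem 2. Now apply Theorems 4 and 5. ∎

## V. Conclusions

We have determined the strong converse exponent of the SDC for finite classical channels and for finite-dimensional entanglement-assisted quantum channels. The classical formula is a finite-dimensional optimization. The quantum formula involves one use of the channel, but we give no bound on the auxiliary dimensions and do not claim that it is computable. Our codes use unrestricted entanglement, and we have not treated quantum channels with limited or no entanglement.

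## Appendix

### A. Proof of Property 1

We use Stein's interpolation theorem for Schatten norms (see [24]). If $T(z)$ is analytic and bounded on $0\le\operatorname{Re}z\le1$, and $0<x\le1$, then
$$\|T(x)\|_{2/x}\le\Big(\sup_{\operatorname{Re}z=0}\|T(z)\|\Big)^{1-x}\Big(\sup_{\operatorname{Re}z=1}\|T(z)\|_2\Big)^x .$$
Let $\mu$ be a state on $UK$, let $\xi,\varphi\ge0$ act on $K$, and suppose $\mu_K\le c\varphi$. Take $T(z)=\xi^{z/2}\varphi^{-z/2}\mu^{z/2}$. It is a contraction on $\operatorname{Re}z=0$. On $\operatorname{Re}z=1$,
$$\|T(z)\|_2^2=\operatorname{Tr}\xi\varphi^{-z/2}\mu_K\varphi^{-\bar z/2}\le c\operatorname{Tr}\xi .$$
Hence
$$\|\xi^{x/2}\varphi^{-x/2}\mu^{x/2}\|_{2/x}\le(c\operatorname{Tr}\xi)^{x/2}. \tag{15}$$

*Part a).* The first inequality is immediate for $\gamma=0$. Otherwise choose $\varphi\propto(kk^\dagger+\eta)^{1/\gamma}$ in the definition of $\langle\cdot\rangle$, and let $\eta\to0$.

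For the second, take a full-rank state $\xi$ and write the trace as
$$\operatorname{Tr}\big[\mu^{(1+\theta)/2}\cdot\mu^{\gamma/2}\varphi^{-\gamma/2}\xi^{\gamma/2}\cdot\xi^{-\gamma/2}L\big].$$
Apply Hölder's inequality with exponents $2/(1+\theta)$, $2/\gamma$ and $2/(1-\lambda)$. Bound the middle factor by (15), and take the infimum over $\xi$.

*Part c).* Hölder's, Cauchy–Schwarz and Jensen's inequalities give
$$\|e^{\Xi/2}\tau^xe^{\Xi/2}\|_{1/x}\ge\operatorname{Tr}\tau^{1-x}e^{\Xi/2}\tau^xe^{\Xi/2}\ge(\operatorname{Tr}\tau e^{\Xi/2})^2\ge e^{\operatorname{Tr}\tau\Xi}.$$
The Lieb–Thirring inequality states that $\operatorname{Tr}(PQP)^p\le\operatorname{Tr}P^{2p}Q^p$ for $P,Q\ge0$ and $p\ge1$. Together with Hoeffding's lemma, it gives
$$\|e^{\Xi/2}\tau^xe^{\Xi/2}\|_{1/x}\le(\operatorname{Tr}\tau e^{\Xi/x})^x\le\exp\{\operatorname{Tr}\tau\Xi+\|\Xi\|^2/(2x)\}.$$
This proves the second expansion, and also the first when $\gamma=0$.

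For $\gamma>0$, apply part a) with $k=e^{\Xi/2}\mu_K^{\gamma/2}$, $L=k\mu^{(1-\lambda)/2}$ and $\varphi=\mu_K$. It gives
$$(\operatorname{Tr}\mu_Ke^{\Xi/2})^2\le\langle e^{\Xi/2}\mathsf Y(\mu)e^{\Xi/2}\rangle\le\|e^{\Xi/2}\mu_K^\gamma e^{\Xi/2}\|_{1/\gamma}, \tag{16}$$
and the first expansion follows.

*Part b).* The case $\gamma=0$ is clear, so let $\gamma>0$. Setting $\Xi=0$ in (16) gives $\langle\mathsf Y(\mu)\rangle=1$.

For $Y>0$, the infimum defining $\langle Y\rangle$ is attained, since the objective diverges at singular $\varphi$. So $Y=\langle Y\rangle\varphi^{\gamma/2}\mu^{1-\lambda}\varphi^{\gamma/2}$ for some state $\mu$. Apply the first inequality of a) with $k=\varphi^{\gamma/2}e^{\Xi/2}$ to the operator $e^{-\Xi/2}\mu^{1-\lambda}e^{-\Xi/2}$. By c),
$$0\le\operatorname{Tr}(\varphi-\mu_K)\Xi+O(\|\Xi\|^2)$$
for every Hermitian $\Xi$. Hence $\varphi=\mu_K$.

Now let $Y_i=\langle Y_i\rangle\mathsf Y(\mu_i)$ converge to $Y$. The numbers $\langle Y_i\rangle$ are bounded. Every subsequential limit gives $Y=y\,\mathsf Y(\mu)$, which forces $y=\langle Y\rangle$. This extends the representation to singular $Y$, and then proves continuity. The remaining claims follow from the representation. ∎

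### B. Proof of Property 2

The main point is an expansion that is uniform in the dimensions of $U$ and $V$.

**Lemma 2.** Let $\rho$ be a full-rank state on $UVK$, let $0<\theta\le\lambda\le1/4$, and let $\Xi$ be Hermitian on $K$ with $\|\Xi\|\le c_0\lambda$. Put $L=e^{\Xi/2}\rho_V^{\gamma/2}\rho_{UV}^{-\lambda/2}\rho^{1/2}$. Then
$$\langle LL^\dagger\rangle=1+\ell+O(\lambda^2),\qquad\ell=\operatorname{Tr}\rho_K\Xi+\gamma H(K|V)-\lambda H(K|UV).$$
The implied constant depends only on $|K|$ and $c_0$.

*Proof.* Write $|T|_\rho=\|T\rho^{1/4}\|_4$. By Hölder's inequality, this dominates $|\operatorname{Tr}\rho T|$ and $\|T\rho^{1/p}\|_p$ for $2\le p\le4$. Set
$$\varphi=(1-\lambda)\rho_{VK}+\lambda\rho_V\otimes\pi_K,\qquad k_1(z)=\rho_{UV}^{-z}\rho^z,\qquad k_2(z)=\rho_V^{-z}\varphi^z .$$

By (1), $\rho\le|K|\rho_{UV}$ and $\varphi\le|K|\rho_V$. Operator monotonicity of the square root gives $\|k_i(z)\|\le|K|^{1/4}$ on $\operatorname{Re}z=1/4$.

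On $\operatorname{Re}z=-1/4$ we use (15) with $x=1/2$. For $k_1$, take $\xi=\rho_{UV}\otimes1_K$ and both other operators equal to $\rho$. For $k_2$, take $\xi=\rho_V\otimes1_K$ and $\mu=\varphi^{iy}\rho\varphi^{-iy}$ with $y=\operatorname{Im}z$, so that $\mu_{VK}\le2\varphi$. In both cases $|k_i(z)|_\rho\le(2|K|)^{1/4}$.

The maximum principle extends this bound to the strip between the two lines. Cauchy's estimates then give, for $|z|\le1/8$,
$$|k_i(z)-1|_\rho=O(|z|),\qquad|k_i(z)-1-zk_i'(0)|_\rho=O(|z|^2). \tag{17}$$

Put $k=k_2(\gamma/2)$ and $T=e^{\Xi/2}k_1(\lambda/2)-k$. By (17), $|T|_\rho=O(\lambda)$ and
$$\begin{aligned}2\operatorname{Re}\operatorname{Tr}\rho T&=\operatorname{Tr}\rho\big[\Xi+\lambda(\log\rho-\log\rho_{UV})-\gamma(\log\varphi-\log\rho_V)\big]+O(\lambda^2)\\&=\ell+\gamma D(\rho_{VK}\|\varphi)+O(\lambda^2)=\ell+O(\lambda^2).\end{aligned}$$
The last step uses $0\le D(\rho_{VK}\|\varphi)\le-\log(1-\lambda)$.

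Let $\Theta=k^{-1}T$. Then $L=\varphi^{\gamma/2}(1+\Theta)\rho^{(1-\lambda)/2}$. Since $\rho_V\le(|K|/\lambda)\varphi$, we have $\|k^{-1}\|\le(|K|/\lambda)^{\gamma/2}=O(1)$. Also $(k^{-1})^\dagger=k_2(-\gamma/2)$, so (17) and Cauchy–Schwarz give $\operatorname{Tr}\rho(k^{-1}-1)T=O(\lambda^2)$. Therefore
$$|\Theta|_\rho=O(\lambda),\qquad2\operatorname{Re}\operatorname{Tr}\rho\Theta=\ell+O(\lambda^2). \tag{18}$$

For the lower bound, Property 1 a) gives
$$\langle LL^\dagger\rangle\ge(1-\lambda)^\gamma|1+\operatorname{Tr}\rho\Theta|^2\ge1+\ell-O(\lambda^2).$$

For the upper bound, put $p=2/(1-\lambda)$, $P=\rho^{1/p}$ and $Q=\Theta P$. By definition, $\langle LL^\dagger\rangle\le\|P+Q\|_p^2$. The inequality of Ball, Carlen and Lieb [25] gives, for $p\ge2$,
$$\|P+Q\|_p^2+\|P-Q\|_p^2\le2\|P\|_p^2+2(p-1)\|Q\|_p^2 .$$
Here $\|P\|_p=1$ and $\|Q\|_p=O(\lambda)$. Moreover,
$$\|P-Q\|_p^2\ge|\operatorname{Tr}\rho^{1-1/p}(P-Q)|^2\ge1-2\operatorname{Re}\operatorname{Tr}\rho\Theta .$$
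With (18), this proves the upper bound. ∎

We now prove Property 2. The implied constants below depend only on $(\mathcal N,\psi)$. For any state $\rho$ on $UVAS$, set
$$\Psi(\rho)=\lambda[H(S|UV)-H(B|UV)]-\gamma[H(S|V)-H(B|V)].$$
Then $\Psi=O(\lambda)$ and $\lambda u-\theta v=\Psi+\theta H(B)-\theta H(S)$.

*Choice of $h$.* Let $\mathcal K$ be the closure of the set of triples $(\rho_S,\rho_B,\Psi(\rho))$. It is compact. It is convex, by mixtures whose index is recorded in $V$. Let $(\psi,\sigma,\Psi^*)$ maximize $\Psi+\theta H(\rho_B)$ on the slice $\rho_S=\psi$ of $\mathcal K$.

The maximum equals $C^{(\lambda,\theta)}+\theta H(\psi)$. Indeed, since $\psi>0$, a marginal tending to $\psi$ can be corrected to $\psi$ by an admixture of vanishing weight.

The slice contains a point with $\rho_B=\sigma_0>0$. Hence $\sigma>0$, for otherwise the entropy would have infinite slope toward that point. Put $\Xi_B=-\theta\log\sigma$. First-order optimality gives, on the slice,
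$$\Psi+\operatorname{Tr}\rho_B\Xi_B\le\Psi^*+\theta H(\sigma)=C^{(\lambda,\theta)}+\theta H(\psi).$$
Since $\Xi_B\ge0$, taking $\rho_B=\sigma_0$ shows that $\|\Xi_B\|=O(\lambda)$.

*Choice of $g$.* The function
$$F(\tau)=\max\{\Psi+\operatorname{Tr}\rho_B\Xi_B:(\tau,\rho_B,\Psi)\in\mathcal K\}$$
is concave on the states of $S$, and is $O(\lambda)$. At the interior point $\psi$ it has a supergradient $\Xi_S$, which we normalize by $\operatorname{Tr}\psi\Xi_S=0$. Thus $F(\tau)\le F(\psi)+\operatorname{Tr}\tau\Xi_S$ for every state $\tau$. This gives $\Xi_S\ge-O(\lambda)$, and then $\|\Xi_S\|=O(\lambda)$ because $\psi>0$. Consequently, for every $\rho$,
$$\Psi(\rho)+\operatorname{Tr}\rho_B\Xi_B-\operatorname{Tr}\rho_S\Xi_S\le C^{(\lambda,\theta)}+\theta H(\psi). \tag{19}$$

*Conclusion.* Take $g=e^{\Xi_S/2}$ and $h=e^{\Xi_B/2}$, so that $\|(hh^\dagger)^{-1}\|_{1/\theta}=1$. By continuity, it suffices to bound $\Phi(g,h,X)$ for $X>0$. By Property 1 b), we may scale $X$ so that $X_{UV}=\mathsf Y(\mu)$ for a full-rank state $\mu$ on $UV$. Then
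$$X=\rho_V^{\gamma/2}\rho_{UV}^{-\lambda/2}\,\rho\,\rho_{UV}^{-\lambda/2}\rho_V^{\gamma/2}$$
for a full-rank state $\rho$ with $\rho_{UV}=\mu$. Since $\sigma_0>0$, the state $\rho_{UVB}$ also has full rank.

Apply Lemma 2 to $\rho_{UVB}$, to $\rho_{UVS}$, and to $\psi$ with trivial $U,V$. For $\lambda$ below a constant $\lambda_0$ we may take logarithms, and we obtain
$$\Phi(g,h,X)=\Psi(\rho)+\operatorname{Tr}\rho_B\Xi_B-\operatorname{Tr}\rho_S\Xi_S-\theta H(\psi)+O(\lambda^2).$$
By (19), this is at most $C^{(\lambda,\theta)}+O(\lambda^2)$. ∎
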